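# The Cost of Asymmetry in Non-preemptive Scheduling of Tasks with Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an asymmetric multiprocessor can lose against a more balanced one with the same number of processors and the same total speed. Tasks have dependencies and arbitrary known sizes, and cannot be preempted. We present the algorithm "Catch-Up", which schedules a program of work $W$ and critical path $C$ on $m$ processors of total speed $S$ within time $(W+(m-1)C)/S$, whatever the individual speeds. This is Graham's bound, which to our knowledge was available for unequal speeds only with preemption. It follows that the worst-case loss against a symmetric system is exactly $2-1/m$.

We then turn to systems of limited asymmetry, that is, with two speeds. Their worst-case loss against less asymmetric systems, over all processor counts and speed ratios, is exactly $\omega=3.146\ldots$, where $\omega-\ln\omega=2$. The construction behind the lower bound also shows that the natural LP-relaxation for two speeds and arbitrary sizes has integrality gap exactly $1+\omega$. This matches a recent rounding algorithm; the previous lower bound was 3. With three speeds, the worst-case loss is at least $3.583$.

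## 1 Introduction

A chip designer can spread a given processing capability evenly over the cores, or concentrate it in a few fast cores that sit beside many slow ones. Chatzigiannakis, Giannoulis and Spirakis [2] give an argument for the second choice. If tasks may be preempted and moved at no cost, an asymmetric system is never slower than the symmetric system with the same number of processors and the same total speed. Their proof rotates every running task through the processors. However, the algorithms they then design for systems with two speeds forbid preemption. This raises the question we study: *what is left of the comparison when a task must run to completion where it starts, and what is left of it for two speeds?*

A *system* $c$ has $m$ processors of speeds $c(1)\ge\dots\ge c(m)>0$, and we write $S_k=c(1)+\dots+c(k)$. A system $c'$ is *at least as asymmetric* as $c$, written $c'\succeq c$, if it majorizes $c$. This means that both have $m$ processors and the same total speed, and that for every $k$ the $k$ fastest processors of $c'$ have total speed at least $S_k$. A system is *symmetric* if it has one speed. Following [2], it has *limited asymmetry* if it has two.

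A program is a Directed Acyclic Graph (DAG) $\mathcal G=(V,E)$ of $n$ tasks. Task $j$ has a known size $w_j>0$ and takes time $w_j/c(i)$ on processor $i$. We write $j'\prec j$ if $j$ must wait for the completion of $j'$. Communication is free. The *work* $W$ is the sum of all sizes, and the *critical path* $C$ is the largest total size of a chain. We denote the optimal non-preemptive makespan by $T_{opt}(c)$, and the optimal makespan with preemption and migration by $T_{pre}(c)$.

On a symmetric system, Graham's list scheduling [7] finishes by time $(W+(m-1)C)/S_m$. Bender and Rabin [1] prove the same bound for arbitrary speeds, using a scheduler that moves a running task whenever a faster processor falls idle. Without such moves, list scheduling can leave a critical task on a very slow processor. The classical remedy is to discard the slow processors [8]. Discarding those below half the average speed gives a factor 4 against the symmetric system.

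The closest earlier work is that of Godfrey and Karp [6], who introduced the comparison by majorization under the name *price of heterogeneity*. They show that this price is $2-1/m$ for independent tasks and $O(\log m)$ for DAGs, with constant bounds in special cases such as unit tasks. We know of no earlier lower bound above 2 for DAGs.

For two speeds and unit tasks, [2] specializes the linear program of Chudak and Shmoys [5] and states an expected factor 3. For arbitrary sizes, Chen [3] recently rounded this program within a factor $1+\omega$, even for two unrelated processor types. Here and below, $\omega=3.146\ldots$ is the root greater than 1 of $\omega-\ln\omega=2$. Chen shows that no rounding does better if a schedule is charged the sum of its loads and its critical path. That leaves room for a scheduler that overlaps these terms, and the lower bound on the integrality gap in [3] tends only to 3.

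Our results are as follows.

- For arbitrary speeds, the bound $(W+(m-1)C)/S_m$ holds without preemption (Theorem 1). Applied to the best set of fastest processors, it is the exact worst case whenever each speed is an integer multiple of the next (Theorem 2).
- If $c$ is symmetric and $c'\succeq c$, the ratio $T_{opt}(c')/T_{opt}(c)$ is at most $2-1/m$, and this is attained (Theorem 3). So dependencies add nothing to the worst case.
- Over all pairs $c'\succeq c$ in which $c'$ has two speeds, the supremum of this ratio is exactly $\omega$ (Theorems 4 and 5). So here dependencies do matter.
- For two speeds and arbitrary sizes, the integrality gap of the linear program is exactly $1+\omega$, even with one fast processor (Theorem 6). The lower bound is the new part.
- If $c'$ may have three speeds, the supremum of the ratio is at least $3.583$. So is the supremum of $T_{opt}/T_{pre}$ over two-speed systems with one fast processor (Theorem 7).

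The lower bounds in the last three items use tasks of widely different sizes, and let the speed ratio and the number of processors grow. They make no claim about unit tasks.

## 2 Time Efficiency of Non-preemptive Scheduling on Asymmetric Multiprocessors

A scheduler that meets Graham's bound must sometimes leave a processor idle while a task is ready. Take speeds 4 and 1 and two independent tasks of size 4. The bound is $12/5$, but using the slow processor takes time 4.

We design the *non-preemptive algorithm "Catch-Up"* (see Alg. 1), which inserts such idle time in measured amounts. Let $a_j$ and $b_j$ be the earliest start and completion times of task $j$ on unboundedly many unit-speed processors:

$$a_j=\max_{j'\prec j}b_{j'}\quad(0\text{ if }j\text{ has no predecessor}),\qquad b_j=a_j+w_j .$$

Let $0=t_0<t_1<\dots<t_q=C$ consist of 0 and the distinct values $b_j$. Every $a_j$ is one of $t_0,\dots,t_{q-1}$. The algorithm keeps, for each processor $i$, the time $\tau_i$ from which $i$ may be used.

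> **Algorithm 1: "Catch-Up"**
>
> **Input:** a DAG and a system $c$. **Output:** a non-preemptive schedule.
>
> Set $\tau_i\leftarrow0$ for all $i$. For each round $r=0,\dots,q-1$:
>
> 1. *Place.* For each task $j$ with $a_j=t_r$ in turn, choose $i$ minimizing $\tau_i+w_j/c(i)$. Start $j$ on $i$ at time $\tau_i$ and set $\tau_i\leftarrow\tau_i+w_j/c(i)$.
> 2. *Catch up.* Let $M\leftarrow\max_i\tau_i$. For all $i$, set $\tau_i\leftarrow\min\{M,\ \tau_i+(t_{r+1}-t_r)/c(i)\}$.

Step 1 is the classical earliest-completion rule [4, 10]. The new ingredient is Step 2, in which every processor that is behind gives up the same amount of *work*, unless it draws level first.

As an example, take speeds 2 and 1 and four tasks of sizes $2,1,2,1$, with $2\prec3$ and $1\prec4$. Then $W=6$, $C=3$ and $t_r=r$.

| Round | Tasks placed | $(\tau_1,\tau_2)$ after Step 1 | after Step 2 |
|---|---|---|---|
| 0 | task 1 on fast, task 2 on slow | $(1,1)$ | $(1,1)$ |
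| 1 | task 3 on fast | $(2,1)$ | $(2,2)$ |
| 2 | task 4 on fast | $(2.5,2)$ | $(2.5,2.5)$ |

The makespan is $2.5$ and the bound is 3. The algorithm never tests whether the predecessors of a task have finished. The next theorem shows that it does not need to.

**Theorem 1.** *For every DAG and every system, "Catch-Up" produces a feasible non-preemptive schedule of makespan*

$$T\le\frac{W+(m-1)C}{S_m}.$$

**Proof.** No $\tau_i$ ever decreases, so tasks on the same processor do not overlap. Let $f_j$ be the completion time given to task $j$. We claim:

$$\text{if } b_j=t_{r+1},\text{ then at the end of round }r\text{ we have }\tau_i\ge f_j\text{ for all }i. \tag{1}$$

Fix $i$. Just before $j$ is placed, the choice in Step 1 gives $\tau_i+w_j/c(i)\ge f_j$. After $j$ is placed, every value of $M$ is at least $f_j$. Consider the executions of Step 2 from the round that places $j$ up to round $r$. If one of them sets $\tau_i$ to $M$, then $\tau_i\ge f_j$. Otherwise they raise $\tau_i$ by $(b_j-a_j)/c(i)=w_j/c(i)$ in total, and again $\tau_i\ge f_j$. This proves (1).

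If $j'\prec j$, then $a_j\ge b_{j'}$. By (1), task $j$ starts no earlier than $f_{j'}$. Hence the schedule is feasible.

Step 2 does not change $\max_i\tau_i$, so this maximum is always the latest completion time assigned so far. By (1), all the $\tau_i$ equal $T$ at the end. Now follow the sum $\sum_i c(i)\tau_i$, which grows from 0 to $S_mT$. Placing task $j$ adds $w_j$ to it. Step 2 of round $r$ adds at most $t_{r+1}-t_r$ for each processor, and nothing for a processor that attains $M$. Therefore

$$S_mT\le W+(m-1)\sum_r(t_{r+1}-t_r)=W+(m-1)C. \qquad\square$$

The algorithm uses $O(|E|+n\log n+nm)$ arithmetic operations. It also works online, when a task, its size and its predecessors are revealed only once the task is ready. For this, execute round $r$ at the moment when all tasks with $b_j\le t_r$ have finished. All tasks with $a_j=t_r$ are then known, and by (1) no $\tau_i$ lies in the past. After Step 1, the value $t_{r+1}$ is the least $b_j>t_r$ among the placed tasks.

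Running the algorithm on the $k$ fastest processors, for the best $k$, gives

$$T_{opt}(c)\le B(W,C):=\min_{1\le k\le m}\frac{W+(k-1)C}{S_k}.$$

For many systems, including those with speeds 1 and an integer $s$, no better bound in terms of $W$ and $C$ exists.

**Theorem 2.** *Suppose that $c(i)/c(i+1)$ is an integer for all $i<m$. For all $W\ge C>0$, the supremum of $T_{opt}(c)$ over DAGs of work $W$ and critical path $C$ is $B(W,C)$.*

**Proof.** Let $N_k=S_k/c(k)-(k-1)$. These numbers are integers, $N_1=1$, and $N_{k+1}=S_k/c(k+1)-(k-1)\ge N_k$.

A layer of $N_k$ independent tasks of size $z$ needs time at least $z/c(k)$. Indeed, in less time a processor $i\le k$ completes at most $c(i)/c(k)-1$ of them and the other processors complete none, for a total of at most $N_k-1$.

Suppose that $N_k\le W/C\le N_{k+1}$. Choose $z,z'\ge0$ with $z+z'=C$ and $N_kz+N_{k+1}z'=W$. Let $N_k$ tasks of size $z$ all precede $N_{k+1}$ tasks of size $z'$, omitting a layer if its size is 0. This DAG needs time at least

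$$\frac{z}{c(k)}+\frac{z'}{c(k+1)}=\frac{W+(k-1)C}{S_k}\ge B(W,C).$$

If instead $W/C\ge N_m$, let $N_m$ tasks of size $C-\varepsilon$ all precede a layer that holds the remaining work and has largest size $\varepsilon$. This DAG needs time at least

$$\frac{C-\varepsilon}{c(m)}+\frac{W-N_m(C-\varepsilon)}{S_m}=\frac{W+(m-1)(C-\varepsilon)}{S_m}.$$

Now let $\varepsilon\to0$. $\square$

We can now give the non-preemptive form of the comparison in [2]. It holds even if the symmetric system is still allowed to preempt.

**Theorem 3.** *Let $c$ be symmetric, and let $c'$ be any system with the same number $m$ of processors and the same total speed. For every DAG, "Catch-Up" on $c'$ has makespan at most $(2-1/m)\,T_{pre}(c)$. For every $m$ there is such a pair of systems and a DAG with $T_{opt}(c')=(2-1/m)\,T_{opt}(c)$.*

**Proof.** Every processor of $c$ has speed $S_m/m$, so $T_{pre}(c)\ge W/S_m$ and $T_{pre}(c)\ge mC/S_m$. The upper bound follows from Theorem 1.

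For tightness we use the familiar example for independent tasks (cf. [6]). Let $c'=(m,1,\dots,1)$, so that $c$ has speed $2-1/m$, and take $m$ independent unit tasks. Then $T_{opt}(c)=1/(2-1/m)$. On $c'$, either some task uses a slow processor or all use the fast one, so $T_{opt}(c')=1$. $\square$

## 3 Moving to a Multiprocessor System of Limited Asymmetry

We now let $c'$ have $m_s$ fast processors of speed $s>1$ and $m-m_s$ slow processors of speed 1, where $1\le m_s<m$. We compare it with every system $c\preceq c'$. Directly from the definition, these are the systems with

$$1\le c(k)\le s\ \text{ for all }k,\qquad\sum_{k=1}^m\bigl(c(k)-1\bigr)=m_s(s-1). \tag{2}$$

We design the *non-preemptive algorithm "Offload"* (see Alg. 2), which converts a schedule for $c$ into a schedule for $c'$. For a threshold $\lambda$, put

$$U(\lambda)=\frac1{m_ss}\sum_{k:\,c(k)>\lambda}c(k).$$

> **Algorithm 2: "Offload"**
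>
> **Input:** a non-preemptive schedule on $c$. **Output:** a non-preemptive schedule on $c'$.
>
> 1. If $c(m_s+1)\le\omega$, keep every task on the processor with the same index, multiply all start times by $\omega$, and stop.
> 2. Choose $\lambda\in\{1,c(1),\dots,c(m)\}$ with $\lambda\le\omega$ that minimizes $\lambda+U(\lambda)$.
> 3. Add a dependency between consecutive tasks of each processor of $c$.
> 4. If $c(k)\le\lambda$, keep the tasks of processor $k$ on processor $k$, and start each as soon as it is ready. List schedule all other tasks on the fast processors.

We analyze Step 2 by averaging over thresholds, as in Chen [3], who credits the idea to Jansen and Ohnesorge. The identity that we need is

$$\int_1^\omega\frac{\omega-\lambda}{\lambda^2}\,d\lambda=\omega-1-\ln\omega=1. \tag{3}$$

**Theorem 4.** *Let $c'\succeq c$, where $c'$ has two speeds. "Offload" turns any non-preemptive schedule of makespan $T$ on $c$ into one of makespan at most $\omega T$ on $c'$.*

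**Proof.** If Step 1 applies, then $c'(k)\ge c(k)/\omega$ for all $k$, so every task fits into its stretched interval.

Otherwise, $c(k)\le\lambda$ implies $k>m_s$. The tasks that are kept therefore run on slow processors, and by Step 3 each finds its processor free when it becomes ready.

We use Graham's argument [7]. Start from a task that finishes last, and repeatedly pass to the predecessor that finishes last. Whenever no task of this chain is running, one of them is ready and waiting, so all fast processors are busy. Such moments have total length at most $U(\lambda)T$. The tasks of the chain ran at disjoint times in the given schedule, and the duration of each has been multiplied by at most $\lambda$. So the new makespan is at most $(\lambda+U(\lambda))T$.

By (2),

$$\int_1^\omega\frac{U(\lambda)}{\lambda^2}\,d\lambda\le\frac1{m_ss}\sum_k c(k)\Bigl(1-\frac1{c(k)}\Bigr)=1-\frac1s<1 .$$

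Comparing with (3), some $\lambda\in[1,\omega]$ has $\lambda+U(\lambda)<\omega$. Lowering $\lambda$ to the nearest candidate of Step 2 does not change $U(\lambda)$. $\square$

This analysis charges for the chain and for the load of the fast processors as if they never overlapped. We now build DAGs on which no scheduler does better. While the single fast processor runs a large task, a stream of small urgent tasks is nearly halted, and so is everything that depends on it. We nest this effect on many time scales.

**The parameters.** Let $\beta\in\{1,2\}$, and define $\omega_\beta>\beta$ by

$$\int_\beta^{\omega_\beta}\Bigl(1-\frac1v\Bigr)dv=1 .$$

Then $\omega_1=\omega$ and $\omega_2=3.583\ldots$. Fix any $\rho\in(\beta,\omega_\beta)$. For a positive integer $L$, put $h=(\rho-\beta)/L$ and $v_l=\beta+lh$ for $0\le l\le L$. Note that $1\le v_l<4$. By convergence of Riemann sums we can fix $L$ and $\gamma>1$ such that

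$$\sigma:=\gamma h\sum_{l=1}^L\Bigl(1-\frac1{v_l}\Bigr)<1 .$$

For an integer $s$, put

$$n_l=\Bigl\lceil\frac{\gamma hs}{v_l}\Bigr\rceil\quad(1\le l\le L),\qquad m_0=\sum_{l=1}^Ln_l,\qquad u=s-\sum_{l=1}^Ln_l(v_l-1).$$

Then $(1-\sigma)s-3L\le u\le s$. Fix $s$ so large that $u>4$ and $\gamma(1-4/u)>1$. Finally, let $N$ be any positive integer large enough that

$$\gamma h\Bigl(1-\frac4u\Bigr)-\frac{8n_l}{N}\ge h\qquad\text{for }1\le l\le L. \tag{4}$$

**The processors.** The group $A$ has one processor of speed $u$ and $n_l$ processors of speed $v_l$ for each $l=1,\dots,L$. The group $A'$ has one processor of speed $s$ and $m_0$ processors of speed 1. Both have $m_0+1$ processors and total speed $s+m_0$, and $A'\succeq A$ by (2).

**The DAG.** Let $X$ be a set of independent tasks, to be chosen later.

- $\mathcal G_0$ consists of $X$ and one *urgent* task of size $u$, with no dependencies.
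- $\mathcal G_l$ contains $N$ copies of $\mathcal G_{l-1}$ in series, so that every task of a copy precedes every task of the next. It also contains $n_l$ tasks *of level $l$*, each of size $v_lN^l$, which have no dependencies within $\mathcal G_l$.

These precedence orders are series-parallel. The urgent tasks of $\mathcal G_l$ form a chain of $N^l$ tasks.

**Lemma 1.** *Suppose that a further group $Q$ of processors can execute $X$ within time $\theta$, where $\theta\ge1$.*

*(a) If this execution is non-preemptive, then $\mathcal G_L$ has $T_{opt}(A\cup Q)\le\theta N^L$.*

*(b) In any case, $\mathcal G_L$ has $T_{pre}(A'\cup Q)\le\theta N^L$.*

**Proof.** Divide time into $N^L$ slots of length $\theta$, and give the slots to the copies of $\mathcal G_0$ in their order. Each copy of $\mathcal G_l$ then owns $N^l$ consecutive slots. All dependencies hold if each task stays within the slots of the copy for which it was created. In each slot, $Q$ executes the corresponding copy of $X$.

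(a) The processor of speed $u$ runs each urgent task in time 1. The $n_l$ processors of speed $v_l$ run the level-$l$ tasks of each copy of $\mathcal G_l$ side by side, in time $N^l$.

(b) Apart from $X$, each slot has $m_0+1$ active tasks. It suffices that in this slot the urgent task receives work $u$ and each level-$l$ task receives work $v_l$. We use one time unit of the slot. A task that needs work $v$ gets the fast processor for time $(v-1)/(s-1)$ and a slow processor for the rest of the unit, so it receives exactly $v$. The times on the fast processor sum to 1 by the definition of $u$. Hence the tasks can take turns there while the other $m_0$ tasks use the slow processors. $\square$

In the next lemma, the *length* of a schedule is the time from its first start to its last completion.

**Lemma 2.** *Consider a system with one processor of speed $s$ and any number of processors of speed at most 1. Suppose that every non-preemptive schedule of $X$ on it has length at least $\beta$. Then, for $0\le l\le L$, every non-preemptive schedule of $\mathcal G_l$ on it has length at least $v_lN^l$. In particular, $\mathcal G_L$ needs time at least $\rho N^L$.*

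**Proof.** We use induction on $l$. The case $l=0$ is the hypothesis, so let $l\ge1$. If some level-$l$ task does not run on the fast processor, it alone takes time at least $v_lN^l$.

Otherwise, the level-$l$ tasks occupy the fast processor during $n_l$ disjoint open intervals, of total length

$$F=\frac{n_lv_lN^l}{s}\ge\gamma hN^l .$$

Let the *span* of a copy of $\mathcal G_{l-1}$ be the open interval from its first start to its last completion. The $N$ spans are pairwise disjoint, and each is of one of three kinds.

1. *The span contains an endpoint of one of the $n_l$ intervals.* There are at most $2n_l$ such spans.
2. *The span lies inside one of the intervals.* This copy cannot use the fast processor, so its chain of urgent tasks takes time at least $uN^{l-1}$. There are at most $F/(uN^{l-1})$ such spans.
3. *The span is disjoint from all the intervals.* By induction it has length at least $v_{l-1}N^{l-1}$.

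We count only the $n_l$ intervals and the spans of the third kind. Since $v_{l-1}<4$, the length of the schedule is at least

$$F+\Bigl(N-2n_l-\frac{F}{uN^{l-1}}\Bigr)v_{l-1}N^{l-1}\ \ge\ v_{l-1}N^l+F\Bigl(1-\frac4u\Bigr)-8n_lN^{l-1}.$$

By (4), this is at least $(v_{l-1}+h)N^l=v_lN^l$. $\square$

**Theorem 5.** *The supremum of $T_{opt}(c')/T_{opt}(c)$, over all DAGs and all pairs $c'\succeq c$ in which $c'$ has two speeds, is $\omega$. The supremum is the same if $c'$ has a single fast processor and the DAG is series-parallel.*

**Proof.** The upper bound is Theorem 4. For the lower bound, take $\beta=1$. Let $X$ consist of $s$ unit tasks, and let $Q$ consist of $s$ processors of speed 1. Put $c=A\cup Q$ and $c'=A'\cup Q$, so that $c'\succeq c$ by (2).

By Lemma 1(a), $\mathcal G_L$ has $T_{opt}(c)\le N^L$. On $c'$, the set $X$ needs time 1, whether or not it uses a slow processor. By Lemma 2, $T_{opt}(c')\ge\rho N^L$. Now let $\rho\to\omega$. $\square$

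### 3.1 The integrality gap of the LP-relaxation

We now write the linear program of [2, 5] for tasks of arbitrary size. Let $P_s=m_ss$ and $P_1=m-m_s$ be the total speeds of the fast and of the slow processors. The variables $x_j,y_j\ge0$ are the fractions of task $j$ done at speeds $s$ and 1, and $f_j$ is its completion time. Write $d_j=w_j(x_j/s+y_j)$.

> **LP:** minimize $D$ subject to
>
> - $x_j+y_j=1$ and $d_j\le f_j\le D$ for all $j$;
> - $f_{j'}+d_j\le f_j$ for all $j'\prec j$;
> - $\sum_jw_jx_j\le P_sD$ and $\sum_jw_jy_j\le P_1D$.

Every preemptive schedule gives a feasible solution, so the optimum satisfies $\overline D\le T_{pre}\le T_{opt}$.

**Theorem 6.** *The supremum of $T_{opt}/\overline D$, over all two-speed systems and all DAGs with arbitrary sizes, is $1+\omega$. The supremum is the same for systems with a single fast processor.*

**Proof.** *Lower bound.* Take $\mathcal G_L$ and $c'$ from the proof of Theorem 5. By Lemma 1(b), LP has a solution of value $N^L$ on this instance. Add $H$ slow processors, and add $HN^L$ independent unit tasks that succeed all of $\mathcal G_L$. Setting $y_j=1$ and $f_j=N^L+1$ for the new tasks shows that $\overline D\le N^L+1$.

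Lemma 2 still applies to the enlarged system, whose total speed is $H+m_0+2s$. Hence

$$T_{opt}\ge\rho N^L+\frac{HN^L}{H+m_0+2s}.$$

Let $H,N\to\infty$, and then let $\rho\to\omega$.

*Upper bound.* This is due to Chen [3, Theorem 6.1]; we include a short derivation for our case. By [5, Theorem 2.1], every assignment of tasks to speeds has a non-preemptive schedule of makespan at most $K+W_s/P_s+W_1/P_1$. Here $K$ is the longest duration of a chain under the assignment, and $W_s,W_1$ are the amounts of work assigned to the two speeds. Note also that $W\le(P_s+P_1)\overline D$.

If $P_s\ge P_1$, assigning every task to speed $s$ gives makespan at most $3\overline D$. Otherwise let $\phi=P_s/P_1<1$ and take an optimal solution of LP. For $\lambda\in[1,\omega]$, assign task $j$ to speed $s$ exactly when $w_j>\lambda d_j$, and let $R(\lambda)=W_s/(P_s\overline D)$. Then $K\le\lambda\overline D$, and the makespan is at most

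$$\bigl(\lambda+1+\phi+(1-\phi)R(\lambda)\bigr)\overline D .$$

Since $w_j-d_j\le w_jx_j$, we have

$$\int_1^\omega\frac{R(\lambda)}{\lambda^2}\,d\lambda\le\frac{\sum_j(w_j-d_j)}{P_s\overline D}\le1 .$$

Thus $\int_1^\omega\bigl(\phi+(1-\phi)R(\lambda)\bigr)\lambda^{-2}\,d\lambda<1$. By (3), some $\lambda$ has $\lambda+\phi+(1-\phi)R(\lambda)<\omega$. $\square$

Chen's upper bound holds for two unrelated processor types, of which two speeds are a special case. So the corresponding relaxation for CPU/GPU platforms also has integrality gap exactly $1+\omega$. A better ratio for all such platforms cannot be proved against this relaxation alone, whichever scheduler is used.

### 3.2 A third speed, and the value of preemption

The choice $\beta=2$ shows that Theorem 4 does not extend to three speeds. It also shows how much preemption can save on a system of limited asymmetry. For comparison, $T_{opt}/T_{pre}\le2-1/m$ holds for DAGs on symmetric systems [7] and for independent tasks on all systems [11].

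**Theorem 7.** *For DAGs with arbitrary sizes, each of the following suprema is at least $\omega_2=3.583\ldots$, the root greater than 2 of $x-\ln(x/2)=3$:*

*(a) that of $T_{opt}(c')/T_{opt}(c)$, over pairs $c'\succeq c$ in which $c'$ has three speeds;*

*(b) that of $T_{opt}(c')/T_{pre}(c')$, over two-speed systems $c'$ with a single fast processor.*

**Proof.** Take $\beta=2$ and fix $\varepsilon>0$. In both parts we obtain a ratio of at least $\rho/(1+\varepsilon)$ on $\mathcal G_L$, which suffices.

(a) Take integers $g\ge2$ and $H\ge1$, and put $z=2/(g+1)$. Let $Q$ have $gH$ processors of speed $z$. Let $Q'$ have $H$ processors of speed 1 and $(g-1)H$ processors of speed $z/2$. The total speeds agree and $Q$ is symmetric, so $Q'\succeq Q$.

Put $c=A\cup Q$ and $c'=A'\cup Q'$. The speeds of $c'$ are $s$, 1 and $z/2$. We have $c'\succeq c$, because the $k$ fastest processors of $c$ can be dominated separately in the two groups.

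Let $X$ consist of $gH$ tasks of size $(1+\varepsilon)z$. By Lemma 1(a), $T_{opt}(c)\le(1+\varepsilon)N^L$. A schedule of $X$ on $c'$ that uses speed $z/2$ has length at least 2. Any other schedule of $X$ on $c'$ has length at least

$$\frac{(1+\varepsilon)zgH}{H+m_0+s}=2(1+\varepsilon)\cdot\frac{g}{g+1}\cdot\frac{H}{H+m_0+s},$$

which is at least 2 for large $g$ and $H$. Lemma 2 gives $T_{opt}(c')\ge\rho N^L$.

(b) Let $Q$ have $H$ processors of speed 1, put $c'=A'\cup Q$, and let $X$ consist of $H+m_0+2s$ unit tasks. McNaughton's wrap-around rule [9] executes $X$ preemptively on $Q$ in time $|X|/H$, which is at most $1+\varepsilon$ for large $H$. By Lemma 1(b), $T_{pre}(c')\le(1+\varepsilon)N^L$.

Without preemption, in time less than 2 each of the $H+m_0$ slow processors completes at most one task of $X$, and the fast processor completes at most $2s-1$. So $X$ needs time at least 2, and Lemma 2 gives $T_{opt}(c')\ge\rho N^L$. $\square$

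## 4 Conclusions and Future work

We examined what asymmetry costs when tasks with dependencies cannot be preempted. The algorithm "Catch-Up" extends Graham's bound to arbitrary speeds without moving any task. As a result, an asymmetric system loses at most a factor $2-1/m$ against the symmetric system with the same number of processors and the same total speed, and this is tight.

We then compared systems of limited asymmetry with all less asymmetric systems. For arbitrary task sizes the worst-case loss is exactly $\omega$, because large tasks on the fast processor hold up small urgent ones. The same effect makes the integrality gap of the LP-relaxation exactly $1+\omega$.

We have not determined the two quantities of Theorem 7. For three or more speeds we give only the lower bound $\omega_2$ on the loss. For two speeds, Theorems 6 and 7 place the supremum of $T_{opt}/T_{pre}$ between $3.583$ and $4.147$. It would also be useful to find a relaxation that sees the blocking of the fast processor, and to add the energy objective of [2] to these comparisons.
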